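# A Tight Oracle Bound for Arc-search Interior-point Algorithms: Arcs of Order $q$ Save a Factor $\log q$ in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamashita, Iida and Yang replaced the search line of an infeasible interior-point algorithm for nonlinear programming by an ellipse. They observed fewer iterations, especially on quadratically constrained quadratic programs (QCQPs). In this paper, we determine how much an arc of any order can save in the worst case. An algorithm of order $q$ accesses the problem through the KKT map, its Jacobian, $q$ derivatives of a homotopy curve, and a $q$-dimensional search. Let $N$ be Smale's condition measure along the curve being followed, in a given monotone norm. For entire problem functions, large $N$ and small $\epsilon$, the worst-case number of iterations needed to come within scaled distance $\epsilon$ of the end of the curve is
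$$\Theta\Big(1+\frac{N+\ln\ln(1/\epsilon)}{\ln (q+1)}\Big).$$
A logarithmically reparametrized arc attains this bound with one matrix factorization per iteration. The lower bound holds for randomized algorithms on strongly convex QCQPs of polynomial dimension, in a weighted norm. For deterministic algorithms, nonconvex QCQPs give the bound $\Omega(N/\ln(q+1))$ in the Euclidean norm and under the usual merit-function stopping rule.

## 1 Introduction

A path-following interior-point method approaches a KKT point along a curve on which the KKT residual shrinks to zero. Line-search methods such as [5] use the tangent of this curve. Arc-search methods, introduced for linear programming by Yang [17], also use its second derivative.

Yamashita, Iida and Yang [16] extended arc search to nonlinear programs (NLPs). Their convergence theorem gives no explicit rate. In their experiments the arc needed fewer iterations than the line, most clearly on QCQPs. Cheaper variants, which omit some derivative terms, were examined in [16, 18]. These studies leave open whether an ellipse, or an arc of higher order, improves the dependence of the iteration count on the conditioning of the problem.

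Earlier complexity results fall into two groups. Upper bounds for Newton-type path following are linear in a condition length of the path [6, 11, 12]. Taylor and Padé predictors of higher order are studied in [8, 14]. On the lower-bound side, Yudin and Gasnikov [19], extending a result they attribute to Shi and Wang, show that the damped Newton bound is optimal for uniformly nondegenerate smooth systems. A doubly logarithmic lower bound in $1/\epsilon$ is known for second-order methods in smooth convex minimization [1]. We know of no earlier matching bounds in the order of the arc.

In this paper, we prove such bounds, in terms of a condition measure $N$ defined in Section 2.

* Arcs of order $q$ can divide the worst-case iteration count of path following by a factor proportional to $\ln(q+1)$ (Theorem 4.1).
* No algorithm of order $q$, even a randomized one, saves more. This already holds on strongly convex QCQPs, in a suitable weighted norm (Theorem 5.1).
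* For deterministic algorithms, the term $N/\ln(q+1)$ is also necessary in the Euclidean norm, on nonconvex QCQPs (Theorem 6.1).

In particular, in terms of $N$, no choice of step sizes, centering parameters or omitted terms lets the ellipse beat the best line-search algorithm by more than a constant factor in the worst case.

The lower bounds are oracle bounds in exact arithmetic. As in [16], second derivatives of the constraints enter only through the Hessian of the Lagrangian and through products with search directions. Some restriction of this kind is necessary, since the individual Hessians would reveal a QCQP completely. The bounds do not exclude larger gains on particular problems or in terms of other parameters.

Several tools are borrowed. Continuing a power series along a strip by a logarithmic substitution is used by Barvinok [2, Section 2.2], and the exponential cost of such continuation is analyzed by Trefethen [15]. Doubling the number of known series coefficients is classical [3], as are logarithmic limits on parallel speed-up [7]. We also use pointer chasing [10], resisting oracles [9], and the evaluation of arithmetic circuits by convex constraints [13].

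Section 2 defines the problem class and the algorithm class. Section 3 presents the algorithm, and Section 4 bounds its number of iterations. Sections 5 and 6 prove the lower bounds, and Section 7 concludes.

## 2 Problem description

We consider
$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge 0, \tag{1}$$
with $x\in\mathbb R^n$. Following [16], we introduce a slack $s$ and multipliers $y,w,z$, and put $v=(x,y,w,s,z)$. The vector of ones is $e$, the unit vectors are $e_i$, and $\circ$ is the componentwise product. The KKT map and the merit function are
$$F(v)=\big(\nabla f(x)+\nabla h(x)y-\nabla g(x)w,\ \ h(x),\ \ g(x)-s,\ \ w-z,\ \ z\circ s\big),\qquad \phi(v)=\|F(v)\|_2^2 .$$
The initial point $v^0$ satisfies $w^0=z^0>0$ and $s^0>0$.

We fix a *monotone* norm $\|\cdot\|$ on complex vectors $v$. This means that $\|u\|\le\|u'\|$ whenever $|u_i|\le|u_i'|$ for all $i$. Multilinear maps carry the induced norms.

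**Assumptions**

* **(R1)** The functions $f,g,h$ extend to entire functions. For example, they may be polynomials.
* **(R2)** There is a continuous real curve $v[t]$, $t\in[0,1]$, with $v[1]=v^0$ and $F(v[t])=tF(v^0)$, along which $A_t=F'(v[t])^{-1}$ exists.
* **(R3)** For all $t\in[0,1]$ and $k\ge2$,
$$\|A_tF(v^0)\|\le\beta,\qquad \|A_tF^{(k)}(v[t])/k!\|\le\gamma^{k-1}.$$

The curve in (R2) is the one that the ellipse of [16] approximates. Along it, $w=z$ and $z\circ s=t\,z^0\circ s^0$. Hence $(w,s,z)>0$ for $t>0$, and $v^*=v[0]$ is a KKT point.

The positive numbers $\beta,\gamma$ bound Smale's quantities [12] along the curve. We put
$$N=\beta\gamma .$$
For a QCQP in the Euclidean norm, one can take $N$ of order $\max_t\|A_t\|^2\|F''\|\,\|F(v^0)\|$. An *$\epsilon$-solution* is a point with $(w,s,z)\ge0$ and $\|v-v^*\|\le\epsilon/\gamma$.

If $F'(v)$ is nonsingular and $r$ is a vector, the equation
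$$F(V(\theta))=F(v)+\theta r,\qquad V(\theta)=v+\sum_{k\ge1}c_k\theta^k \tag{2}$$
defines an analytic curve near $\theta=0$. Every $c_k$ solves a linear system with the same matrix $F'(v)$.

**Definition 2.1.** An *algorithm of order $q$* is given $v^0,\beta,\gamma$, the norm and the objective $f$. In each iteration it may do the following.

* **(I1)** Choose any point $v$, and receive $F(v)$ and $F'(v)$.
* **(I2)** Choose any $r$ and, if $F'(v)$ is nonsingular, receive $c_1,\dots,c_q$.
* **(I3)** Choose an affine subspace through $v$ of dimension at most $q$, and receive the values of $F$ and $F'$ at all its points.

It has unlimited memory and computing power, and it may output any point.

**Remark 2.1.** With $r$ the negative of the Newton right-hand side in [16], the vectors $\dot v,\ddot v$ of that paper are $-c_1$ and $2c_2$. Its ellipse lies in a plane through $v$, so (I3) covers all its step-size tests. Thus its arc-search algorithm has order 2, as does its variant with omitted terms. Its line-search algorithm has order 1.

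## 3 The arc-search algorithm

The assumptions guarantee convergence of the Taylor series of $v[t]$ only in a disc of radius of order $1/N$. However, the curve extends to a complex strip of comparable width along the whole interval. We exploit the strip by substituting $\theta=-\lambda^{-1}\ln(1-\alpha)$ in (2) before truncating the series.

Set
$$\lambda=\begin{cases}1/300,& q<2^{14},\\ \tfrac12\ln q,& q\ge2^{14},\end{cases}\qquad\qquad \omega=\frac{\lambda\exp(-\lambda)}{64(\lambda+2)} .$$
Then $\lambda=\Theta(\ln(q+1))$ and $\omega\le2^{-13}$.

**Algorithm 3.1 (an arc-search algorithm of order $q$)**

Parameters: $\epsilon\in(0,1/4]$, $\ \bar\epsilon=\min\{\omega,\epsilon\}$, and
$$K_1=\Big\lceil \frac{64N}{\lambda}\Big\rceil,\qquad K_2=\Big\lceil\frac{\ln\log_2(1/\epsilon)}{\ln(q+1)}\Big\rceil,\qquad t_k=\max\{0,\,1-k/K_1\}.$$

**for** $k=0,1,\dots,K_1+K_2-1$

* Step 1: Evaluate $F(v^k)$ and factorize $F'(v^k)$.
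* Step 2: Compute $c_1,\dots,c_q$ in (2) for $v=v^k$ and $r=t_{k+1}F(v^0)-F(v^k)$.
* Step 3: If $k<K_1$, let $v(\alpha)$ be the Taylor polynomial of degree $q$ of $V(-\lambda^{-1}\ln(1-\alpha))$ at $\alpha=0$, and put $\tilde v=v(1-\exp(-\lambda))$. Otherwise put $\tilde v=v^k+c_1+\dots+c_q$.
* Step 4: Obtain $v^{k+1}$ from $\tilde v$ by replacing each nonpositive component of $(w,s,z)$ by $\bar\epsilon/(2\gamma\|e\|)$.

**end (for)**

The arc $v(\alpha)$ depends only on $v^k,c_1,\dots,c_q$, so the algorithm has order $q$. For $q=1$ the arc is a line. All iterates are interior.

The components $(w,s,z)$ of $v[t]$ are nonnegative and the norm is monotone. Therefore Step 4 satisfies
$$\|v^{k+1}-v[t]\|\le\|\tilde v-v[t]\|+\bar\epsilon/(2\gamma)\qquad(t\in[0,1]). \tag{3}$$

## 4 Convergence analysis

Throughout this section (R1)–(R3) hold. Lemma 4.1 inverts $F$ near the curve, Lemma 4.2 treats the first $K_1$ iterations, and Lemma 4.3 treats the rest.

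**Lemma 4.1.** *Let $t,t'\in[0,1]$, and let $u,b$ be complex vectors.*

1. *If $\|u\|\le1/(8\gamma)$, then $F'(v[t]+u)$ is nonsingular and $\|A_t(F(v[t]+u)-tF(v^0))\|\le2\|u\|$.*
2. *If $\|A_tb\|\le1/(16\gamma)$, then $F(v[t]+u)=tF(v^0)+b$ has exactly one solution with $\|u\|\le1/(8\gamma)$. This solution satisfies $\|u\|<1/(8\gamma)$ and is holomorphic in $b$.*
3. *$\|A_{t'}b\|\le\exp(2N|t-t'|)\,\|A_tb\|$.*

*Proof.* Write $A_t(F(v[t]+u)-tF(v^0))=u+R(u)$. For $\|u\|\le1/(8\gamma)$, summing the geometric series from (R3) gives $\|R(u)\|\le\|u\|/7$ and $\|R'(u)\|\le15/49$. This proves part 1.

It also shows that $u\mapsto A_tb-R(u)$ is a contraction of this ball into its interior, because $1/16+1/56<1/8$. Together with the inverse function theorem, this gives part 2.

Finally, $\frac{d}{dt}v[t]=A_tF(v^0)$ has norm at most $\beta$, and
$$\frac{d}{dt}A_tb=-A_tF''(v[t])\Big[\frac{d}{dt}v[t],\,A_tb\Big]$$
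has norm at most $2N\|A_tb\|$. Gronwall's inequality gives part 3. ∎

**Lemma 4.2.** *If $k<K_1$ and $\|v^k-v[t_k]\|\le\omega/\gamma$, then $\|v^{k+1}-v[t_{k+1}]\|\le\omega/\gamma$.*

*Proof.* Put $t=t_k$, $\Delta=t_k-t_{k+1}\le\lambda/(64N)$ and $\hat r=F(v^k)-tF(v^0)$. Lemma 4.1 gives $\|A_t\hat r\|\le2\omega/\gamma$. The right-hand side of (2) equals
$$(t-\theta\Delta)F(v^0)+(1-\theta)\hat r .$$

Let $\theta_0\in[0,1]$, $t'=t-\theta_0\Delta$, and let $\theta$ be complex with $|\theta-\theta_0|<2/\lambda$. This right-hand side is then $t'F(v^0)+b$, where
$$\|A_{t'}b\|\le\frac2\lambda\,\Delta\beta+\Big(1+\frac2\lambda\Big)\exp(\lambda)\frac{2\omega}\gamma\le\frac1{32\gamma}+\frac1{32\gamma}.$$
So Lemma 4.1 gives a holomorphic solution on each of these discs.

For fixed $\theta$, the admissible centers $\theta_0$ form an interval. By uniqueness and the strict inequality in Lemma 4.1, the solution at $\theta$ is locally constant in $\theta_0$. The solutions therefore define one holomorphic function $V$ on the $2/\lambda$-neighborhood of $[0,1]$. Uniqueness also gives $V(0)=v^k$ and $V(1)=v[t_{k+1}]$. Moreover,
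$$\|V(\theta)-v[t]\|\le\beta\Delta+\frac1{8\gamma}\le\frac{\lambda+8}{64\gamma}.$$

Put $\alpha_1=1-\exp(-\lambda)$ and $\alpha_2=1-\frac12\exp(-\lambda)$. For $|\alpha|\le\alpha_2$, the number $\theta=-\lambda^{-1}\ln(1-\alpha)$ satisfies
$$-\frac{\ln2}\lambda\le\operatorname{Re}\theta\le1+\frac{\ln2}\lambda,\qquad|\operatorname{Im}\theta|\le\frac\pi{2\lambda}.$$
Hence it lies in the neighborhood above. The value $\alpha=\alpha_1$ corresponds to $\theta=1$.

The ratio $\kappa=\alpha_1/\alpha_2$ satisfies $\kappa\le2\lambda$ and $1-\kappa\ge\frac12\exp(-\lambda)$. Cauchy's estimates give
$$\|\tilde v-v[t_{k+1}]\|\le\frac{\lambda+8}{64\gamma}\cdot\frac{\kappa^{q+1}}{1-\kappa}\le\frac\omega{2\gamma}\Big[8(\lambda+2)(\lambda+8)\exp(2\lambda)\,\kappa^q\Big].$$
If $\lambda=1/300$, the bracket is at most $130/150$. If $q\ge2^{14}$, it is at most $8(\lambda+2)(\lambda+8)\,q\exp(-\sqrt q/2)$, which is less than 1. Now apply (3). ∎

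**Lemma 4.3.** *If $k\ge K_1$ and $\|v^k-v^*\|\le\epsilon'/\gamma$ with $0<\epsilon'\le2^{-13}$, then $\|v^{k+1}-v^*\|\le\max\{\bar\epsilon,(64\epsilon')^{q+1}\}/\gamma$.*

*Proof.* The right-hand side of (2) is now $(1-\theta)F(v^k)$. For $|\theta|\le1/(64\epsilon')$, its image under $A_0$ has norm at most $1/(16\gamma)$. By Lemma 4.1, $V$ is holomorphic on this disc, $\|V-v^*\|\le1/(8\gamma)$, and $V(1)=v^*$. Cauchy's estimates give $\|\tilde v-v^*\|\le(64\epsilon')^{q+1}/(4\gamma)$, and (3) finishes the proof. ∎

**Theorem 4.1.** *Under (R1)–(R3), Algorithm 3.1 is well defined and returns an $\epsilon$-solution after*
$$K_1+K_2=O\Big(1+\frac{N+\ln\ln(1/\epsilon)}{\ln(q+1)}\Big)$$
*iterations, where the implied constant is absolute.*

*Proof.* Lemma 4.2 gives $\gamma\|v^{K_1}-v^*\|\le\omega\le2^{-13}$. Since $2^{12}(64\epsilon')^{q+1}\le(2^{12}\epsilon')^{q+1}$, Lemma 4.3 and induction give
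$$2^{12}\gamma\|v^{K_1+i}-v^*\|\le\max\{2^{12}\bar\epsilon,\ 2^{-(q+1)^i}\}.$$
Take $i=K_2$. The Jacobians at all iterates are nonsingular by Lemma 4.1. ∎

## 5 A lower bound for strongly convex QCQPs

We first reduce an iteration of order $q$ to about $\log_2q$ rounds of evaluations. We then build a convex program whose solution is the output of a chain of table lookups. Each round uncovers only one link of the chain. The curve $v[t]$ switches the links on one at a time, and this keeps $N$ proportional to the number of switched links.

### 5.1 Iterations and rounds

For a QCQP we have $F(v+u)=F(v)+F'(v)u+B(u,u)$ with a constant symmetric bilinear map $B$. A *round* is a batch of simultaneous evaluations of $(F,F')$.

**Lemma 5.1.** *On QCQPs, an iteration of order $q$ can be simulated by $\lceil\log_2(q+1)\rceil+1$ rounds, with at most $2q+1$ evaluations in total.*

*Proof.* Equation (2) gives
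$$F'(v)c_1=r,\qquad F'(v)c_k=-\sum_{i=1}^{k-1}B(c_i,c_{k-i})\quad(k\ge2).$$
The first round evaluates at $v$ and yields $c_1$. An evaluation at $v+u$ yields $B(u,\cdot)=\frac12(F'(v+u)-F'(v))$.

If $B(c_i,\cdot)$ is known for $i\le j$, then $c_1,\dots,c_{2j+1}$ can be computed, because every term of the recursion has an index at most $j$. Thus $\ell$ rounds yield $2^\ell-1$ coefficients. One more round, at $v$ plus each vector of a basis of the search space, simulates (I3). ∎

### 5.2 A chain of lookups

Define
$$\chi(\zeta)=4\zeta^3-3\zeta^4,\qquad\psi=\chi^2 .$$
Then $\psi(1)=1$ and $\psi'(1)=0$. Fix $\rho\in(0,1/10)$ such that $|\psi'|\le1/4$ on $[1-\rho,1+\rho]$. Note that $0\le\psi\le1$ on $[-\rho,1+\rho]$. Lemma 5.2 below fixes a small absolute constant $\delta>0$.

Let $J\ge T\ge2$ and $d$ be integers. The hidden data are pointers $i_2,\dots,i_J\in\{1,\dots,d\}$, with $i_1=1$, and symmetric bilinear maps $Z_j:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ for $2\le j\le J$. Put
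$$Q_j(X,X')=X_{i_{j-1}}X'_{i_{j-1}}\,e_{i_j}+Z_j(X,X').$$
The data are *admissible* if all entries of the tensors $Z_j$ are at most $\delta d^{-1/3}$ in modulus. In that case $\|Z_j(X,X')\|_3\le\delta\|X\|_1\|X'\|_1$.

Given gains $\Gamma_1,\dots,\Gamma_J\in[0,1]$, consider the following circuit of vectors in $\mathbb R^d$, for $1\le j<J$:
$$\begin{aligned}&Y_1=\Gamma_1e_1,\qquad P_j=Y_j\circ Y_j,\qquad X_j=4P_j\circ Y_j-3P_j\circ P_j,\\ &U_{j+1}=Q_{j+1}(X_j,X_j),\qquad Y_{j+1}=\Gamma_{j+1}U_{j+1}.\end{aligned}\tag{4}$$
We measure $Y_j$ and $U_j$ in $\ell_3$, $P_j$ in $\ell_{3/2}$, and $X_j$ in $\ell_1$. By Hölder's inequality, every bilinear term in (4) then has norm at most 4, also on complex vectors.

With $\chi$ applied componentwise, (4) gives $Y_j=\Gamma_j\Phi_j(Y_{j-1})$, where
$$\Phi_j(Y)=\psi\big((Y)_{i_{j-1}}\big)\,e_{i_j}+Z_j(\chi(Y),\chi(Y)). \tag{5}$$
Let $\zeta_j$ be component $i_j$ of $Y_j$.

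**Lemma 5.2.** *The following holds for a sufficiently small absolute constant $\delta>0$. Suppose the data are admissible and, for some $\tau\in[0,\infty]$,*
$$\Gamma_j\ge1-2\delta\ \text{ if } j\le\min\{\tau,T\},\qquad \Gamma_j\le\delta\ \text{ if }\tau\le j-1,\qquad\Gamma_j=\delta\ \text{ if } j>T. \tag{6}$$

1. *$\|Y_j\|_3\le2$ for all $j$, and $\|Y_j-e_{i_j}\|_3\le\rho$ for $j\le\min\{\tau,T\}$.*
2. *$\|\Gamma_j\Phi_j'(Y_{j-1})\|_{3\to3}\le1/2$ for all $j\ge2$.*
3. *If $\tau\ge T$, then $\zeta_J\ge\delta^{8^{J-T}}$ and $\|Y_J-\zeta_Je_{i_J}\|_3\le\zeta_J/4$.*

*Proof.* For $\|Y\|_3\le2$ we have
$$\|\chi(Y)\|_1\le10\|Y\|_3^3,\qquad\|\chi'(Y)\circ Y'\|_1\le36\|Y\|_3^2\|Y'\|_3 .$$
So there is an absolute constant $C_0$ such that, on this ball, $\|\Phi_j'\|\le C_0$ and the last term of (5) and its derivative are bounded by $C_0\delta$. Choose $\delta$ with $(C_0+2)\delta\le\rho/2$ and $25600\,\delta\le1/5$.

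By induction, (5) places $Y_j$ within distance $\rho$ of the segment from $0$ to $e_{i_j}$. For $j\le\min\{\tau,T\}$, a second induction gives $\|Y_j-e_{i_j}\|_3\le\rho/4+2\delta+C_0\delta\le\rho$. This is part 1.

If $j\le T$ and $\tau\ge j-1$, then $|\zeta_{j-1}-1|\le\rho$, so the norm in part 2 is at most $1/4+C_0\delta$. Otherwise $\Gamma_j\le\delta$, and the norm is at most $C_0\delta$.

We prove part 3 for each index $j\ge T$ in place of $J$. The case $j=T$ follows from part 1. Assume the claim for $j-1$, and write $\zeta=\zeta_{j-1}$. Then $0<\zeta\le1.1$ and $\|Y_{j-1}\|_3\le2\zeta$. Hence $\psi(\zeta)\ge\zeta^6/4$, and the last term of (5) has norm at most $6400\,\delta\zeta^6\le\psi(\zeta)/5$. Therefore
$$\zeta_j\ge\tfrac45\delta\psi(\zeta)\ge\delta^2\zeta^6,\qquad\|Y_j-\zeta_je_{i_j}\|_3\le\tfrac15\delta\psi(\zeta)\le\zeta_j/4 .$$
Since $2+6\cdot8^k\le8^{k+1}$ for $k\ge0$, the induction is complete. ∎

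From now on $\delta$ is fixed, $\Lambda=2/\delta$, and $O(\cdot)$ hides only absolute constants.

### 5.3 The convex program

We introduce gate variables $a\in\mathbb R^T$. The function
$$H(a)=\frac1{1-a}-\frac1a$$
is increasing from $(0,1)$ onto $\mathbb R$. Define $a^0_j$ by $H(a_j^0)=-\Lambda(j-\frac12)$. In (4), take
$$\Gamma_1=a_1-a_1^0,\qquad\Gamma_j=a_j\quad(2\le j\le T),\qquad\Gamma_j=\delta\quad(j>T).$$

List the vectors of (4) in order of evaluation as $\xi_1,\dots,\xi_{4J-3}$. Then (4) reads $\xi_\ell=G_\ell(\xi^{<\ell})$, where $\xi^{<\ell}=(a,\xi_1,\dots,\xi_{\ell-1})$ and $G_\ell$ has degree at most two. With $M=10d$, each component of $G_\ell+M\|\xi^{<\ell}\|_2^2\,e$ is convex for admissible data.

Add a scalar variable $\pi_\ell$ to each block. Put $x_\ell=(\xi_\ell,\pi_\ell)$, and let $E$ be the invertible map $E(\xi,\pi)=(\xi+\pi e,\pi)$. The components of
$$g_\ell(x)=E\big(\xi_\ell-G_\ell(\xi^{<\ell}),\ \ \pi_\ell-M\|\xi^{<\ell}\|_2^2\big)$$
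are concave quadratics. For $\eta>0$, our program is
$$\begin{aligned}\min\quad&-\Lambda T\,e^{\mathrm T}a+\frac\eta2\|a\|_2^2+\sum_{\ell}\eta^\ell\Big(e^{\mathrm T}Ex_\ell+\frac\eta2\|x_\ell\|_2^2\Big)\\ \text{s.t.}\quad& a\ge0,\qquad e-a\ge0,\qquad g_\ell(x)\ge0\quad(1\le\ell\le 4J-3).\end{aligned}\tag{7}$$
It is a strongly convex QCQP. Taking $a=e/2$ and each $\pi_\ell$ in turn large gives a Slater point.

The superscripts $+$ and $-$ refer to the constraints $a\ge0$ and $e-a\ge0$. The initial point is
$$\begin{aligned}&a=a^0,\qquad s^+=a^0,\qquad s^-=e-a^0,\qquad w_j^\pm=z_j^\pm=1/s_j^\pm,\\ &\xi_\ell=0,\qquad\pi_\ell=M\|a^0\|_2^2,\qquad s_\ell=\eta e,\qquad w_\ell=z_\ell=\eta^\ell e .\end{aligned}$$
It does not depend on the hidden data, and it satisfies $g_\ell(x^0)=0$.

**Lemma 5.3.** *There is an absolute constant $C_1\ge1$ with the following property. For all $T,J,d$ there are $\eta>0$ and a monotone norm, independent of the hidden data, such that for all admissible data:*

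1. *program (7) satisfies (R1)–(R3) with $\beta=C_1T$ and $\gamma=C_1$;*
2. *if $\epsilon\le\frac18\delta^{8^{J-T}}$, then in every $\epsilon$-solution the largest component of $Y_J$ in modulus is component $i_J$.*

*Proof.* **Scaling.** Substitute $w_\ell=\eta^\ell\hat w_\ell$ and $z_\ell=\eta^\ell\hat z_\ell$. Divide by $\eta^\ell$ the stationarity row of $x_\ell$ and the rows $w_\ell-z_\ell$ and $z_\ell\circ s_\ell$. Row scaling changes neither the curve nor the quantities in (R3).

The scaled map $\hat F_\eta$ and the scaled initial point are polynomial in $\eta$, because $x_\ell$ occurs only in those $g_k$ with $k\ge\ell$. At $\eta=0$ the rows for gate $j$ are
$$-\Lambda T-w_j^++w_j^-,\qquad a_j-s_j^+,\qquad1-a_j-s_j^-,\qquad w_j^\pm-z_j^\pm,\qquad z_j^\pm s_j^\pm .$$
The rows for block $\ell$ are
$$E^{\mathrm T}(e-\hat w_\ell),\qquad g_\ell(x)-s_\ell,\qquad\hat w_\ell-\hat z_\ell,\qquad\hat z_\ell\circ s_\ell .$$
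We analyze this limiting system first.

**The curve.** The block rows vanish at the initial point. They stay zero if $\hat w_\ell=\hat z_\ell=e$, $s_\ell=0$ and $g_\ell(x)=0$. The last condition says that the circuit (4) is evaluated exactly and that $\pi_\ell=M\|\xi^{<\ell}\|_2^2$.

For $t>0$, the gate rows of the homotopy are solved by
$$z_j^+=\frac t{a_j},\qquad z_j^-=\frac t{1-a_j},\qquad H(a_j)=\Lambda\Big(\tau-j+\frac12\Big),\qquad\tau=T\Big(\frac1t-1\Big).$$
This solution extends continuously to $t=0$, with $a_j=1$, $z_j^+=0$ and $z_j^-=\Lambda T$. We have $a_j\le\delta$ for $\tau\le j-1$, and $a_j\ge1-\delta$ for $\tau\ge j$. Also $a_1\ge a_1^0$. Hence the gains lie in $[0,1]$ and satisfy (6).

**The norm.** In the scaled variables, take the maximum of:

* the moduli of all gate variables, gate slacks and gate multipliers;
* the norms of the blocks $\xi_\ell$ specified after (4);
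* $\|\hat w_\ell\|_\infty$, $\|\hat z_\ell\|_\infty$ and $(d+1)\|s_\ell\|_1$;
* the numbers $|\pi_\ell|$, multiplied by a positive weight chosen below.

This norm is monotone, also in the original variables.

**The linear systems.** Let $\hat B$ be the bilinear part of $\hat F_0$. Consider the system with matrix $\hat F_0'(v[t])$ whose right-hand side is either $\hat F_0(v^0)/T$ or $\hat B(u,u')$ with $\|u\|,\|u'\|\le1$. We show that its solution, whose components we denote with a prefix $\Delta$, has norm $O(1)$.

For one gate, we drop the index $j$. The slack rows and the rows $w^\pm-z^\pm$ have zero right-hand side. Eliminating them leaves
$$\Delta z^--\Delta z^+=r_1,\qquad z^+\Delta a+a\,\Delta z^+=r_2,\qquad-z^-\Delta a+(1-a)\Delta z^-=r_3,$$
with $r_1,r_2,r_3=O(1)$. Put $D=(1-a)z^++az^-$ and $r_4=r_3-(1-a)r_1$. Then
$$D\,\Delta a=(1-a)r_2-ar_4,\qquad D\,\Delta z^+=z^-r_2+z^+r_4 .$$
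Since $z^--z^+=tH(a)$ for $t>0$, we have
$$D-\tfrac12(z^++z^-)=(a-\tfrac12)(z^--z^+)\ge0 .$$
Moreover $z^++z^-\ge1$. Indeed, $z^++z^-\ge4t$, while for $t\le1/4$ we have $z^--z^+\ge\Lambda T(1-2t)\ge1$. These inequalities persist at $t=0$. Thus all gate components of the solution are $O(1)$.

The block rows give $\Delta\hat w_\ell=\Delta\hat z_\ell=0$ and $(d+1)\|\Delta s_\ell\|_1\le1$, so $\|E^{-1}\Delta s_\ell\|_1\le1$. Multiply the constraint rows by $E^{-1}$. Their $\xi$-parts become the linearization of (4), with right-hand sides of size $O(1)$ in the block norms.

All blocks are $O(1)$ on the curve. Eliminating $\Delta P_{j-1},\Delta X_{j-1},\Delta U_j$ and applying Lemma 5.2 gives
$$\|\Delta Y_1\|_3=O(1),\qquad\|\Delta Y_j\|_3\le\tfrac12\|\Delta Y_{j-1}\|_3+O(1). \tag{8}$$
Hence every $\Delta\xi_\ell$ is $O(1)$.

The remaining rows determine the $\Delta\pi_\ell$. No $\pi_\ell$ occurs in a quadratic term, so $|\Delta\pi_\ell|$ has a bound that depends only on $d$ and $J$. We choose the weight of $\pi_\ell$ to be the reciprocal of this bound.

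The same elimination shows that the homogeneous system has only the zero solution. So the limiting system has a regular curve with $\beta=O(T)$ and $\gamma=O(1)$.

**Passing to $\eta>0$.** The admissible data form a compact set. The limiting curve is continuous in the data and in $t\in[0,1]$, and its Jacobian is nonsingular. By the implicit function theorem and compactness, for all small $\eta$ there is a regular curve for $\hat F_\eta$ that converges to the limiting curve uniformly in the data and in $t$. By local uniqueness it starts at the prescribed initial point.

Choose one $\eta>0$ for which the bounds on $\beta,\gamma$ at most double and the end point moves by at most $\frac18\delta^{8^{J-T}}$. This proves part 1.

For $\epsilon$ as in part 2, the block $Y_J$ of an $\epsilon$-solution is within $\zeta_J/4$ of the vector in Lemma 5.2(3). Its component $i_J$ is therefore at least $3\zeta_J/4$, and all other components are at most $\zeta_J/2$ in modulus. ∎

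**Remark 5.1.** Nonsingularity of $F'(v^*)$ implies strict complementarity and linear independence of the active constraint gradients. The Hessian of the Lagrangian of (7) is positive definite whenever $w\ge0$. Thus (7) satisfies assumptions (A1)–(A5) of [16], and the matrix in assumption (B3) there is positive definite at every interior point.

### 5.4 The information in a round

**Lemma 5.4.** *Let $i_2,\dots,i_J$ be independent and uniform. Independently, let $Z_j=d^{-2/5}W_j$, where the $W_j$ are independent standard Gaussian vectors in $\mathbb R^d\otimes\operatorname{Sym}(\mathbb R^d)$ with the Frobenius inner product. An algorithm that makes at most $K$ evaluations for (7), in at most $J-2$ rounds, guesses $i_J$ with probability at most*
$$1/d+\big(JKd^{-1/5}\big)^{1/2}.$$

*Proof.* Fix the random bits of the algorithm. An evaluation depends on $Q_j$ only through two matrices. One is $Q_j(X,\cdot)$, where $X$ is the block $X_{j-1}$ of the query. The other is $w^{\mathrm T}Q_j(\cdot,\cdot)$, where $w$ consists of the first $d$ multipliers of the block $U_j$.

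Suppose the vectors $X$ and $w$ used so far span $\mathcal X$ and $\mathcal W$. The information about $Q_j$ is then contained in its orthogonal projection $\Pi Q_j$ onto the complement of $\mathcal W^\perp\otimes\operatorname{Sym}(\mathcal X^\perp)$. We give the algorithm this projection. The signal $S_j=Q_j-Z_j$ satisfies
$$\|\Pi S_j\|_F^2=1-\|\Pi_{\mathcal W^\perp}e_{i_j}\|_2^2\,\|\Pi_{\mathcal X^\perp}e_{i_{j-1}}\|_2^4\le\|\Pi_{\mathcal W}e_{i_j}\|_2^2+2\|\Pi_{\mathcal X}e_{i_{j-1}}\|_2^2 . \tag{9}$$

In each round, extend an orthonormal basis of the observed subspace and report the new coordinates of $Q_j$. Given the pointers and the past, these coordinates are independent Gaussians of variance $d^{-4/5}$. Their means are the corresponding coordinates of $S_j$.

Define a reference experiment in the same way, except that in round $k$ the means are replaced by zero for all $j\ge k+2$. In this experiment, the answers through round $k$ are independent of $(i_{k+2},\dots,i_J)$. In particular, the final guess equals $i_J$ with probability at most $1/d$.

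The two experiments differ for $Q_j$ only in rounds $k\le j-2$. In the reference experiment, the queries of these rounds are independent of $(i_{j-1},i_j)$. They span spaces $\mathcal X,\mathcal W$ of dimension at most $K$, so the expectation of (9) over these rounds is at most $3K/d$.

By the chain rule, the relative entropy of the reference law of pointers and answers with respect to the true law is at most
$$J\cdot\frac{3K/d}{2d^{-4/5}}=\frac32JKd^{-1/5}.$$
Pinsker's inequality [4] bounds the total variation distance by the square root of half this number. ∎

**Theorem 5.1.** *There are absolute constants $c,N_0,\epsilon_0>0$ such that the following holds for all $q\ge1$, $N\ge N_0$ and $0<\epsilon\le\epsilon_0$. There is a family of strongly convex QCQPs, of size polynomial in $q$, $N$ and $\ln\ln(1/\epsilon)$, with a common objective, initial point and monotone norm, all satisfying (R1)–(R3) with the same $\beta,\gamma$ and $\beta\gamma=N$. Every randomized algorithm of order $q$ that performs at most*
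$$c\,\frac{N+\ln\ln(1/\epsilon)}{\ln(q+1)}$$
*iterations returns an $\epsilon$-solution with probability at most $1/10$ on some member of the family.*

*Proof.* Put $\epsilon_0=\delta/8$, $T=\lfloor N/C_1^2\rfloor$ and $J=T+k$, where $k\ge0$ is the largest integer with $\delta^{8^k}\ge8\epsilon$. For large $N_0$, the number $J-2$ is bounded above and below by constant multiples of $N+\ln\ln(1/\epsilon)$.

By Lemma 5.1, for small $c$ the algorithm can be simulated with at most $J-2$ rounds and $K=(2q+1)J$ evaluations. Take $d=C_2(JK)^5$ with a large absolute integer $C_2$. The family consists of the programs (7) with admissible data, with $\eta$ and the norm from Lemma 5.3, $\gamma=C_1$ and $\beta=N/C_1$.

Draw the data as in Lemma 5.4. They fail to be admissible with probability at most $2Jd^3\exp(-\delta^2d^{2/15}/2)\le1/2$. The probability of guessing $i_J$ is at most $1/20$, hence at most $1/10$ conditionally on admissibility. By Lemma 5.3, an $\epsilon$-solution identifies $i_J$. Averaging over the admissible data gives the required member. ∎

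Theorem 5.1 also shows that at least one iteration is needed. Thus Theorems 4.1 and 5.1 match up to an absolute constant in all three parameters $N$, $q$ and $\epsilon$.

## 6 A lower bound in the Euclidean norm

Program (7) has widely different objective weights, and its norm is adapted to them. We now show that the term $N/\ln(q+1)$ does not depend on this scaling. The example is nonconvex, and the bound is for deterministic algorithms. It uses the stopping rule of [16]. All norms in this section are Euclidean.

Let $T\ge4$, and let $o_1=e_1,o_2,\dots,o_T$ be unit vectors in $\mathbb R^d$. The variables are two scalars $x_0,\tau$, vectors $a,b\in\mathbb R^T$, and the blocks of (4) with $J=T$. The equality constraints are
$$\tau-2T=0,\qquad a_j^2+b_j^2-1=0,\qquad a_j-\Lambda(\tau-j+\tfrac12)b_j=0\qquad(1\le j\le T), \tag{10}$$
together with the following version of the circuit, for $1\le j<T$:
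$$\begin{aligned}&Y_1=\Gamma_1o_1,\qquad P_j=\langle o_j,Y_j\rangle^2o_j,\qquad X_j=\big(4\langle o_j,P_j\rangle\langle o_j,Y_j\rangle-3\langle o_j,P_j\rangle^2\big)o_j,\\ &U_{j+1}=\langle o_j,X_j\rangle^2o_{j+1},\qquad Y_{j+1}=\Gamma_{j+1}U_{j+1}.\end{aligned}\tag{11}$$
Each equation of (11) enters $h$ as left side minus right side. Here $\Gamma_1=(a_1-a_1^0)/2$ and $\Gamma_j=(1+a_j)/2$ for $j\ge2$. The pair $(a^0,b^0)$ solves the last two equations of (10) at $\tau=0$ with $b^0>0$.

We minimize $x_0^2/2$ subject to (10), (11) and the single inequality
$$g(x)=\|U_T\|^2-\tfrac12\ge0 .$$
The initial point has $(a,b)=(a^0,b^0)$, $s=2$ and $w=z=\eta$. All its other components are zero.

**Lemma 6.1.** *For some $\eta>0$ independent of $o_2,\dots,o_T$, this program satisfies (R1) and (R2), with*
$$\max_t\|A_t\|=O(1),\qquad\|F''\|=O(1),\qquad\|F(v^0)\|=O(T),\qquad\|F'(v^*)\|=O(T).$$

*Proof.* Take $\eta=0$ first. The curve has $x_0=0$, $y=0$, $w=z=0$ and $\tau=2T(1-t)$. With $\nu_j=\Lambda(\tau-j+\frac12)$, it has
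$$b_j=(1+\nu_j^2)^{-1/2},\qquad a_j=\nu_jb_j .$$
The gains satisfy (6). Equations (11) hold along the curve, with $Y_j=\zeta_jo_j$, $\zeta_1=\Gamma_1$ and $\zeta_j=\Gamma_j\psi(\zeta_{j-1})$. So Lemma 5.2, with $d=1$ and $Z_j=0$, applies to these scalars.

The slack is $s=\|U_T\|^2-\frac12+\frac52t$. It is at least $3/4$ for $t\ge1/2$. For $t\le1/2$ we have $\tau\ge T$ and $\|U_T\|\ge1-\rho/4$. Hence $s\ge1/3$ throughout.

The Jacobian of $h$ with respect to all variables except $x_0$ is square, and its inverse is $O(1)$. To see this, solve the rows in order. The first row determines $\Delta\tau$. The $2\times2$ block for $(a_j,b_j)$ has orthogonal rows $(2a_j,2b_j)$ and $(1,-\nu_j)$, each of length at least 1. The coupling of these blocks to $\Delta\tau$ has squared norm $\Lambda^2\sum_jb_j^2=O(1)$. As in (8), the remaining rows give
$$\|\Delta Y_j\|\le\tfrac12\|\Delta Y_{j-1}\|+O(r_j),$$
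where $\Delta Y_0=0$ and $r_j$ is $|\Delta a_j|$ plus the norm of the right-hand sides of the rows leading from $Y_{j-1}$ to $Y_j$. Young's convolution inequality bounds $\sum_j\|\Delta Y_j\|^2$ by $O(\sum_jr_j^2)$. The bounds for the other blocks follow from (11).

Now consider a system with matrix $F'(v[t])$. Since $z=0$ and $s\ge1/3$, the last two rows determine $\Delta z$ and $\Delta w$. The Hessian of the Lagrangian has a single nonzero entry, equal to 1, at $x_0$. So the stationarity rows determine $\Delta x_0$ and $\Delta y$, the rows of $h$ determine the rest of $\Delta x$, and the row of $g$ determines $\Delta s$. Each step is bounded, so $\|A_t\|=O(1)$.

Every block other than $\tau$ occurs in $O(1)$ bounded bilinear terms of $h$. The terms containing $\tau$ form the single vector $\Lambda\tau b$. Hence $\|h''\|=O(1)$, and $\|g''\|=2$. The quadratic part of $F$ consists of these maps, their adjoints and $zs$, so $\|F''\|=O(1)$. The last two bounds follow from $\tau-2T=-2T$ at $v^0$ and from $|\nu_j|=O(T)$.

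The vectors $o_j$ range over a compact set. We pass to a small $\eta>0$ exactly as in Lemma 5.3. ∎

**Theorem 6.1.** *Let $T\ge4$ and $q\ge1$. For every deterministic algorithm of order $q$, there is a QCQP of size polynomial in $T$ and $q$ that satisfies the bounds of Lemma 6.1, and hence (R3) with $N=O(T)$ in the Euclidean norm, on which the algorithm needs more than*
$$\frac{T-3}{\lceil\log_2(q+1)\rceil+1}$$
*iterations to return a point with $s\ge0$ and $\phi(v)\le1/9$. Algorithm 3.1 returns such a point in $O(1+T/\ln(q+1))$ iterations.*

*Proof.* By Lemma 5.1, it suffices to consider $T-3$ rounds with $O(qT)$ evaluations. Treat the output as a query in round $T-2$.

After the points of round $k$ are submitted, choose $o_{k+1}$ orthogonal to every $d$-dimensional block of $x$ and $y$ in all points submitted so far. Choose $o_T$ in the same way at the end. A dimension $d=O(qT^2)$ leaves room for these choices.

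The vectors $o_2,\dots,o_T$ enter the Lagrangian only through products of three linear forms. These forms involve either $o_j,o_j,o_j$ or $o_j,o_j,o_{j+1}$. Consider a product involving some $o_j$ with $j\ge k+2$. At a point of round $k$, all three of its factors vanish, and so do its first and second derivatives. Thus round $k$ can be answered from $o_1,\dots,o_{k+1}$, consistently with all later choices.

The output satisfies $\langle o_{T-1},X_{T-1}\rangle=0$, so $U_T$ itself is a block of $F(v)$. If $\phi(v)\le1/9$, then $\|U_T\|^2\le1/9$. With $s\ge0$, this gives $g(x)-s\le\frac19-\frac12<-\frac13$, a contradiction.

For the last claim, Lemma 6.1 shows that an $\epsilon$-solution has $\phi\le1/9$ when $\epsilon$ is a small constant times $1/T$. Apply Theorem 4.1. ∎

## 7 Conclusions

We have determined the worst-case oracle complexity of arc search of every order, in terms of the conditioning of the curve being followed. The best possible saving over line search is a factor of order $\ln(q+1)$, and strongly convex QCQPs already realize the worst case. The advantage of the ellipse observed in [16] therefore cannot be turned into a better order of dependence on $N$, even for quadratic data.

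Two questions remain. We do not know whether a single family can be convex, well conditioned in the Euclidean norm, and hard for randomized algorithms. Also, our quantitative assumptions concern only the curve $v[t]$. Euclidean bounds on $F'(v)^{-1}$ over a whole level set of $\phi$ define a smaller class of QCQPs, whose complexity is not determined here.

## References

[1] Y. Arjevani, O. Shamir and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., 178 (2019).

[2] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[3] R. P. Brent and H. T. Kung, *Fast algorithms for manipulating formal power series*, J. ACM, 25 (1978).

[4] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[5] A. S. El-Bakry, R. A. Tapia, T. Tsuchiya and Y. Zhang, *On the formulation and theory of the Newton interior-point method for nonlinear programming*, J. Optim. Theory Appl., 89 (1996).

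[6] J. D. Hauenstein and A. C. Liddell, Jr., *Certified predictor-corrector tracking for Newton homotopies*, J. Symbolic Comput., 74 (2016).

[7] H. T. Kung, *New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences*, J. ACM, 23 (1976).

[8] K. Lee, *A priori bounds for certified Krawczyk homotopy tracking*, arXiv:2512.01355.

[9] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput., 22 (1993).

[11] M. Shub, *Complexity of Bezout's theorem VI: Geodesics in the condition (number) metric*, Found. Comput. Math., 9 (2009).

[12] S. Smale, *Newton's method estimates from data at one point*, in The Merging of Disciplines, Springer, 1986.

[13] S. P. Tarasov and M. N. Vyalyi, *Semidefinite programming and arithmetic circuit evaluation*, Discrete Appl. Math., 156 (2008).

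[14] S. Telen, M. Van Barel and J. Verschelde, *A robust numerical path tracking algorithm for polynomial homotopy continuation*, SIAM J. Sci. Comput., 42 (2020).

[15] L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, BIT, 60 (2020).

[16] M. Yamashita, E. Iida and Y. Yang, *An infeasible interior-point arc-search algorithm for nonlinear constrained optimization*, arXiv:1909.10706.

[17] Y. Yang, *A polynomial arc-search interior-point algorithm for linear programming*, J. Optim. Theory Appl., 158 (2013).

[18] Y. Yang, *An arc-search interior-point algorithm for nonlinear constrained optimization*, arXiv:2406.00436.

[19] N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355.
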